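# A Short Proof of the Single-Station Optimality Theorem for Robust Periodic-Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic-affine policies of Bandi, Han, and Nohadani control an inventory by cutting the horizon into subperiods and solving one robust problem for each. Their main theorem concerns a single station whose demand lies in a product of subperiod uncertainty sets. If the constraints linking consecutive subproblems are inactive, the policy is optimal for the dynamic program in which a new affine rule is chosen in every subperiod. We prove this from one accounting identity and the fact that a local maximum of a concave function is global. No value function or Bellman equation is needed. Under the same inactivity condition, the argument covers a single station over a discounted infinite horizon. Two examples mark the limits of the theorem: "inactive" cannot be weakened to "redundant," and the finite-horizon extension to multi-station networks fails.

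**Key words:** Robust Optimization, Inventory Control, Affine Policies, Myopic Policies.

## 1. Introduction

A pharmacy must order before it knows its demand, and it pays both for unsold stock and for customers kept waiting. When demand is only known to lie in a set, a common approach is to make each order an affine function of past demand and to maximize the worst-case profit. Over a long horizon, this computation becomes expensive.

Bandi, Han, and Nohadani (2019), hereafter BHN, proposed *periodic-affine* (PA) policies as a remedy. A PA policy restores the inventory to a fixed level at the start of each subperiod, and then follows an affine rule computed for that subperiod. Their Theorem 1 gives a condition under which this decomposition loses nothing at a single station. They prove it by backward induction on value functions of stock and backlog.

In this note, we argue directly along each demand path. The note contributes the following.

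- *Proof*: We give a short, self-contained proof of Theorem 1 of BHN under its hypothesis that the linking constraints are inactive. The same chain of inequalities gives their Proposition 5, that PA and affine policies then have equal value.
- *Extension*: Under the corresponding hypothesis, the argument proves the single-station case of their infinite-horizon theorem.
- *Limits*: Explicit instances show that redundancy of the linking constraints is not sufficient, and that the multi-station version (their Theorem 3) is false as stated.

### 1.1. Literature review

Veinott (1965) proved the optimality of myopic base-stock policies by regrouping purchase costs, optimizing each period separately, and checking that the resulting stock levels can be reached. Jagannathan (1978) obtained myopic policies in a minimax model. Xin and Goldberg (2013, Section 4.1) bounded a distributionally robust problem by a sum of single-period optima, and showed that the bound is attained when the base-stock levels are nondecreasing. Our proof follows this classical pattern. In those works, however, a stage consists of one order, whereas here it consists of a whole affine rule.

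Ben-Tal et al. (2004) developed affine policies for adjustable robust optimization. Bertsimas et al. (2010) proved them optimal for one-dimensional systems with interval uncertainty. That result does not cover the sets used here, which couple the periods within a subperiod.

For stochastic newsvendor networks, Van Mieghem and Rudi (2002) found that myopic optimality calls for extra conditions when demand is backlogged. Doğru et al. (2010) optimized over the initial backlog to obtain a valid bound for assemble-to-order systems. Our examples exploit the same effect, namely that an inherited backlog can be useful.

The only earlier proof of the theorem that we know is that of BHN. We keep two of their ideas: the modified subperiod objective, and the observation that a PA policy is affine because only the difference of stock and backlog enters it. Our proofs invoke no result from any of these papers.

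**Notation.** Vectors are bold and sets are calligraphic. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Statements of BHN are numbered as in the arXiv version. The Appendix contains the proofs.

## 2. Model

A single station operates for $T$ periods, with no lead time and with backlogging. It starts empty. The quantities are:

- $s_t,\ d_t,\ x_t\ge 0$: the order, demand, and shipment in period $t$;
- $c_S,\ c_H,\ c_P,\ r\ge 0$: the unit purchasing cost, holding cost, penalty cost, and revenue.

Shipments are feasible if the stock and the backlog,
$$u_t^s=\sum_{\tau\le t}(s_\tau-x_\tau),\qquad u_t^d=\sum_{\tau\le t}(d_\tau-x_\tau),$$
are nonnegative for all $t$. The profit is
$$P=\sum_{t=1}^T\big(rx_t-c_Ss_t-c_Hu_t^s-c_Pu_t^d\big).\tag{1}$$
The *net inventory* $y_t=u_t^s-u_t^d=\sum_{\tau\le t}(s_\tau-d_\tau)$ does not depend on the shipments.

Times $0=t_0<\dots<t_N=T$ define the subperiods $I_j=\{t_{j-1}+1,\dots,t_j\}$. The demand vector $\mathbf d_j$ of subperiod $j$ lies in a nonempty compact set $\mathcal U^j\subset\mathbb R_+^{|I_j|}$, and $\mathcal U=\mathcal U^1\times\dots\times\mathcal U^N$. These sets need not be convex.

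## 3. Periodic-affine policies at a single station

We first restate the formulation and the algorithm of BHN, and then give the theorem.

### 3.1. Dynamic programming formulation

A *plan* for subperiod $j$ is a pair $(w,\boldsymbol\sigma)$. The number $w\ge0$ is the opening order. Each later order $\sigma_t(\mathbf d_j)$ is an affine function of the demands in $I_j$ before period $t$, and is nonnegative on $\mathcal U^j$. The coefficient vectors $\boldsymbol\sigma$ of such rules form a convex set $\mathcal A_j$, which does not depend on $w$.

The dynamic program of BHN, their equation (12), is
$$V^*_{\rm DP}=\sup_{(w_1,\boldsymbol\sigma_1)}\ \inf_{\mathbf d_1\in\mathcal U^1}\ \sup_{\mathbf x_1}\ \cdots\ \sup_{(w_N,\boldsymbol\sigma_N)}\ \inf_{\mathbf d_N\in\mathcal U^N}\ \sup_{\mathbf x_N}\ P,\tag{2}$$
where $\mathbf x_j$ ranges over the feasible shipments in $I_j$. Each plan may thus depend arbitrarily on the past.

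The value of an ordering policy is (2) with the plans dictated by that policy. A policy is *affine* if each $s_t$ is an affine function of $d_1,\dots,d_{t-1}$ that is nonnegative on $\mathcal U$. Let $V^*_{\rm Aff}$ be the supremum of the values of affine policies.

### 3.2. The algorithm

Run subperiod $j$ *in isolation*, that is, from zero stock and zero backlog. For $j<N$, score the run by
$$P_j^{\rm PA}=\sum_{t\in I_j}\big((r-c_S)d_t-c_Hu_t^s-c_Pu_t^d\big).$$
For $j=N$, let $P_N^{\rm PA}$ be the sum in (1) taken over $I_N$. Put $\theta_0^*=0$. For $j=1,\dots,N$, the algorithm takes two steps.

*Step 1.* Find a plan $(w_j^*,\boldsymbol\sigma_j^*)$ attaining
$$f_j=\max_{w\ge\theta_{j-1}^*,\ \boldsymbol\sigma\in\mathcal A_j}\ \ \min_{\mathbf d_j\in\mathcal U^j}\ \max_{\mathbf x_j}\ P_j^{\rm PA}.\tag{3}$$

*Step 2.* Compute the largest leftover stock under this plan,
$$\theta_j^*=\max_{\mathbf d_j\in\mathcal U^j}\Big(\sum_{t\in I_j}(s_t-d_t)\Big)^+.\tag{4}$$

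Fix any output of the algorithm. The *PA policy* opens subperiod $j$ with the order $w_j^*-y_{t_{j-1}}$ and then follows $\boldsymbol\sigma_j^*$. Its value is $V^*_{\rm PA}$.

### 3.3. Optimality

**Assumption 1.** *The linking constraint in (3) is inactive: $w_j^*>\theta_{j-1}^*$ for $j=2,\dots,N$.*

This is Assumption 1 of BHN, in the sense specified by the sentence that follows it there. We do not need it for $j=1$.

**Remark 1.** BHN define $\theta_j^*$ as the maximum leftover stock, but their final formula for it omits the positive part in (4). The algorithm is the same either way, since orders are nonnegative. If $c_P>0$, the two formulas also agree for all $j<N$. Indeed, if total demand exceeded total orders by at least $\eta>0$ throughout $\mathcal U^j$, then ordering and shipping $\eta$ more in period $t_j$ would improve (3) by $c_P\eta$.

**Theorem 1** (BHN, Theorem 1 and Proposition 5). *For a single station under Assumption 1,*
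$$V^*_{\rm PA}=V^*_{\rm Aff}=V^*_{\rm DP}=\sum_{j=1}^N f_j .$$

The idea is that, once the profit is regrouped, the past affects a subperiod only by shifting its opening order. A concave problem gains nothing from dropping an inactive constraint, so no such shift can help.

One might hope that it is enough for the linking constraints to be redundant. The next result shows that it is not.

**Proposition 1.** *There is a single-station instance with budget uncertainty sets in which every linking constraint reads $w\ge0$, and yet $V^*_{\rm PA}=\sum_j f_j<V^*_{\rm Aff}$.*

This instance also violates the upper bound in Theorem 2 of BHN, which is stated without Assumption 1 and here equals $\sum_jf_j$. Remark 2 in the Appendix gives a valid replacement.

## 4. Extensions

### 4.1. Multi-station networks

Theorem 3 of BHN asserts that $V^*_{\rm Aff}\le V^*_{\rm PA}=V^*_{\rm DP}$ for networks under the analogue of Assumption 1. To test this, let one source supply two sinks from a common stock. Each sink has its own demand, shipments, backlog, and penalty cost.

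When $r=c_S=0$, their algorithm is that of Section 3.2, with penalty costs summed over the sinks and with total demand used in $y_t$ and (4). They add a small charge on $\theta_j^*$, which does not change the optimizers in our example.

**Proposition 2.** *There is such a network with $T=N=2$ in which $w_j^*>\theta_{j-1}^*$ for $j=1,2$, and yet $V^*_{\rm PA}<V^*_{\rm Aff}\le V^*_{\rm DP}$.*

### 4.2. Infinite horizon

Return to a single station. Let there be infinitely many subperiods, all with length $T_0$ and uncertainty set $\mathcal U^1$. Weight the $t$-th term of (1) by $\beta^t$, where $0<\beta<1$, and let $P_n$ be the sum of the first $n$ terms. Discounted revenue is summable, so $\lim_n P_n$ exists in $[-\infty,\infty)$. A strategy chooses plans and shipments with the same information as in (2). Its value is the infimum of $\lim_nP_n$ over all demand sequences.

Following BHN, score an isolated subperiod by
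$$P_\infty^{\rm PA}=P_{T_0}+\beta^{T_0+1}\big(c_Su^s_{T_0}+(r-c_S)u^d_{T_0}\big).$$
Let $\theta(w,\boldsymbol\sigma)$ be the leftover (4) of a plan. Suppose that $(w^*,\boldsymbol\sigma^*)$ maximizes $\min_{\mathbf d}\max_{\mathbf x}P_\infty^{\rm PA}$ subject to $w\ge\theta(w,\boldsymbol\sigma)$, with optimal value $f$.

**Theorem 2** (single-station case of BHN, Theorem 4). *If $w^*>\theta(w^*,\boldsymbol\sigma^*)$, then the PA policy that uses $(w^*,\boldsymbol\sigma^*)$ in every subperiod is optimal, with value $f/(1-\beta^{T_0})$.*

## 5. Discussion

The proof of BHN has three layers:

1. a proposition on how an optimal affine rule changes with the initial stock and backlog;
2. the robust Bellman equation of Iyengar (2005);
3. a backward induction showing that every value function is concave, and is affine on a strip of states.

All three become unnecessary once the subproblem objective is written in net inventory and *extended to negative opening orders*. Every inherited state is then a translate of the opening order. Concavity is needed only for one explicit function per subperiod, and is never carried from one stage to the next.

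The examples show where the hypotheses enter. A negative opening level represents a backlog left uncleared. Assumption 1 guarantees that such a level cannot help, whereas in Proposition 1 it does. With two sinks, stock and backlog no longer cancel to a single number: a cheap backlog at one sink can absorb stock that the other sink turns out not to need.

## 6. Conclusions

At a single station with inactive linking constraints, the optimality of PA policies follows from Veinott's myopic argument applied to whole subperiods. Neither the restriction to one station nor the inactivity can simply be dropped. We have not determined which networks admit a comparable theorem.

## Appendix

### A. Proof of Theorem 1

**Accounting.** Substituting $u_t^s=y_t+u_t^d$, $\ \sum_ts_t=\sum_td_t+y_T$, and $\sum_tx_t=\sum_td_t-u_T^d$ into (1) gives
$$P=\sum_{t=1}^T\big[(r-c_S)d_t-c_Hy_t-(c_H+c_P)u_t^d\big]-c_Sy_T-ru_T^d.\tag{5}$$
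Shipments enter (5) only through the backlogs, whose coefficients are nonpositive. We always have $u_t^d\ge y_t^-$. Equality holds for all $t$ under *greedy* shipping, which ships as much as possible in every period.

Accordingly, for every real $w$ and every $\boldsymbol\sigma\in\mathcal A_j$, define
$$g_t(d,y)=(r-c_S)d-c_Hy-(c_H+c_P)y^--\mathbf 1_{\{t=T\}}\,(c_Sy+ry^-),$$
$$G_j(w,\boldsymbol\sigma,\mathbf d)=\sum_{t\in I_j}g_t\Big(d_t,\ \ w+\sum_{\tau=t_{j-1}+2}^{t}\sigma_\tau(\mathbf d)-\sum_{\tau=t_{j-1}+1}^{t}d_\tau\Big).$$
By (5), every sequence of choices in (2) satisfies
$$P\le\sum_{j=1}^NG_j\big(y_{t_{j-1}}+w_j,\ \boldsymbol\sigma_j,\ \mathbf d_j\big),\quad\text{with equality under greedy shipping.}\tag{6}$$
The same substitutions in an isolated subperiod give $\max_{\mathbf x_j}P_j^{\rm PA}=G_j(w,\boldsymbol\sigma,\mathbf d_j)$ for $w\ge0$. Hence the objective of (3) is
$$F_j(w,\boldsymbol\sigma)=\min_{\mathbf d\in\mathcal U^j}G_j(w,\boldsymbol\sigma,\mathbf d).$$

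**Upper bound.** Each $g_t$ is concave in its second argument, and in $G_j$ that argument is affine in $(w,\boldsymbol\sigma)$. So $F_j$ is concave on $\mathbb R\times\mathcal A_j$. For $j\ge2$, Assumption 1 makes $(w_j^*,\boldsymbol\sigma_j^*)$ a local maximizer on this convex set, and hence a global one. Therefore, after any history, every plan satisfies
$$F_j(y_{t_{j-1}}+w_j,\boldsymbol\sigma_j)\le f_j .$$
This also holds for $j=1$, because $y_0=\theta_0^*=0$. Thus every plan in (2) can be answered by a demand $\mathbf d_j\in\mathcal U^j$ that holds the $j$-th term of (6) to at most $f_j$. It follows that $V^*_{\rm DP}\le\sum_jf_j$.

**Attainment.** The PA policy makes $y_{t_{j-1}}+w_j=w_j^*$, so its net inventory in $I_j$ is that of the isolated run. In particular, $y_{t_j}$ is affine in $\mathbf d_j$, and $y_{t_j}\le\theta_j^*\le w_{j+1}^*$ for $j<N$. Every opening order is therefore affine and nonnegative, so PA is an affine policy. With greedy shipping, (6) gives
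$$P=\sum_jG_j(w_j^*,\boldsymbol\sigma_j^*,\mathbf d_j)\ge\sum_jf_j\quad\text{on }\mathcal U.$$
Finally, any affine policy prescribes a plan for $I_j$ once the earlier demands are fixed, so it is feasible in (2). Hence
$$\sum_jf_j\le V^*_{\rm PA}\le V^*_{\rm Aff}\le V^*_{\rm DP}\le\sum_jf_j.\qquad\square$$

**Remark 2.** Assumption 1 served only to make $(w_j^*,\boldsymbol\sigma_j^*)$ a local maximizer. For any $j$, it can therefore be replaced by the condition that $w_j^*>0$ and that relaxing the linking constraint to $w\ge0$ leaves $f_j$ unchanged. With no assumption at all, the last display remains valid if its right end is replaced by $f_1+\sum_{j\ge2}\sup_{\mathbb R\times\mathcal A_j}F_j$.

### B. Proof of Proposition 1

Let $r=c_S=0$, $c_P=1$, and $c_H=200$. Under greedy shipping, the loss $-P$ is $\sum_t(200y_t^++y_t^-)$. Take $I_1=\{1\}$, $I_2=\{2,3,4,5\}$, $\mathcal U^1=\{1\}$, and
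$$\mathcal U^2=\Big\{\mathbf d:\ \sum_{t=2}^5\frac{|d_t-\mu_t|}{\mu_t}\le1\Big\},\qquad \boldsymbol\mu=(\mu_2,\dots,\mu_5)=(11,1,2,4).$$
The vertices of $\mathcal U^2$ are $\boldsymbol\mu\pm\mu_t\mathbf e_t$, where $\mathbf e_t$ is the unit vector of period $t$. The algorithm gives $w_1^*=1$ and $f_1=\theta_1^*=0$. Thus $V^*_{\rm PA}=f_2$, which we denote by $-K$.

**The PA policy loses more than 24.** Let $S_t(\mathbf d)$ be its total order in periods $2,\dots,t$. Put $M_t=\mu_2+\dots+\mu_t$ and $\mathbf d^\pm=\boldsymbol\mu\pm11\mathbf e_2$.

Fix $t\in\{3,4,5\}$. The scenario $\boldsymbol\mu-\mu_t\mathbf e_t$ agrees with $\boldsymbol\mu$ before period $t$, and its holding cost in period $t$ is at most $K$. So $S_t(\boldsymbol\mu)\le M_{t-1}+K/200$. Since $S_t$ is affine and $S_t(\mathbf d^-)\ge w_2^*$,
$$S_t(\mathbf d^+)=2S_t(\boldsymbol\mu)-S_t(\mathbf d^-)\le2M_{t-1}+K/100-w_2^*.$$
Under $\mathbf d^+$, the demand in period 2 is $22$, and the total demand in periods $2,\dots,t$ is $2M_{t-1}+1$. Summing the backlogs gives
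$$K\ge(22-w_2^*)+3\,(1+w_2^*-K/100)\ge25-3K/100 .$$
Hence $K\ge2500/103>24$.

**An affine policy loses at most 24.** Order $(s_1,\dots,s_5)=(0,0,12,1,2)\,d_2/11$. The loss is convex in demand, so it suffices to check the vertices. We have:

| Scenario | $(-y_1,\dots,-y_5)$ | Loss |
|---|---|---|
| $\mathbf d^+$ | $(1,23,0,0,0)$ | 24 |
| $\mathbf d^-$ | $(1,1,2,4,8)$ | 16 |
| $\boldsymbol\mu$ | $(1,12,1,2,4)$ | 20 |

At $\boldsymbol\mu\pm\mu_t\mathbf e_t$ with $t\ge3$, the entries of the last row change by $\pm\mu_t$ from period $t$ onward. They remain nonnegative, and their sum rises by at most $(6-t)\mu_t\le4$. Therefore $V^*_{\rm Aff}\ge-24>V^*_{\rm PA}$. $\square$

### C. Proof of Proposition 2

Call the sinks $a$ and $b$. Let $r=c_S=0$ and $c_H=1$, with penalty costs $1$ at $a$ and $1/10$ at $b$. In period 1, the only demand is one unit at $b$. In period 2, the only demand is at $a$, and it lies in $[0,1]$.

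The first subproblem gives $w_1^*=1$ and $\theta_1^*=0$. The second minimizes $\max(w,1-w)$, so $w_2^*=1/2$. Both linking constraints are inactive.

Whatever it ships, the PA policy orders $3/2$ in total. If the demand at $a$ is zero, at least $1/2$ is left over. So $V^*_{\rm PA}\le-1/2$.

Now use the constant orders $s_1=0$ and $s_2=1$. In period 2, serve $a$ in full and send the remainder to $b$. No stock is ever left over, and the only backlog is at most one unit at $b$ in each period. Hence $V^*_{\rm DP}\ge V^*_{\rm Aff}\ge-1/5>V^*_{\rm PA}$. $\square$

### D. Proof of Theorem 2

Put $\phi_t=c_Sy_t+ru_t^d=c_Su_t^s+(r-c_S)u_t^d$. Then $rx_t-c_Ss_t=(r-c_S)d_t-\phi_t+\phi_{t-1}$. Summation by parts gives the discounted form of (5):
$$P_n+\beta^{n+1}\phi_n=\sum_{t=1}^n\beta^t\big[(r-c_S)d_t-c_Hy_t-(c_H+c_P)u_t^d-(1-\beta)\phi_t\big].$$
For $n=T_0$, the left side is $P_\infty^{\rm PA}$. Define $G$ and $F$ as $G_1$ and $F_1$ in Appendix A, now with
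$$g_t(d,y)=\beta^t\big[(r-c_S)d-c_Hy-(c_H+c_P)y^--(1-\beta)(c_Sy+ry^-)\big].$$
As before, $F$ is concave and is the objective of the subproblem. For $n=kT_0$,
$$P_n+\beta^{n+1}\phi_n\le\sum_{j=1}^k\beta^{(j-1)T_0}\,G\big(y_{t_{j-1}}+w_j,\boldsymbol\sigma_j,\mathbf d_j\big),\tag{7}$$
with equality under greedy shipping.

The function $\theta$ is continuous because $\mathcal U^1$ is compact. The hypothesis therefore makes $(w^*,\boldsymbol\sigma^*)$ a local maximizer of $F$ on $\mathbb R\times\mathcal A_1$, and hence a global one. Against any strategy, demands can then be chosen in turn so that every value of $G$ in (7) is at most $f$. Also $-\phi_n\le c_S\sum_{t\le n}d_t=O(n)$. Letting $k\to\infty$ gives $\lim_nP_n\le f/(1-\beta^{T_0})$.

The PA policy is feasible because $y_{t_j}\le\theta(w^*,\boldsymbol\sigma^*)<w^*$. With greedy shipping, it makes (7) an equality in which every value of $G$ is at least $f$, and it keeps $\phi_n$ bounded. It therefore earns at least $f/(1-\beta^{T_0})$ on every demand sequence. $\square$
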